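# Sharp Sample Sizes for Kernel-Guided Degree Selection in Lifted Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse identification of lifted polynomial models needs a monomial library whose degree is usually unknown. Itani and Faulwasser select this degree by validated kernel ridge regression and prove that, for small noise and regularization, it is at least the true degree $d^\star$. Their rank conditions require $N\ge r_{d^\star}$ training samples and $N_{\rm v}>r_{d^\star-1}$ validation samples, where $r_d$ is the dimension of the library of degree $d$. We show that two generic validation samples suffice. We also show that, for $d^\star$ below the degree bound, their rule is exact under all small noise if $r_{d^\star}\le N<r_{d^\star+1}$, but not for larger $N$. We then propose a kernel rule that recovers $d^\star$ exactly, with high probability and at any unknown noise level. If the state is sampled in independent blocks with unknown laws, it needs only the *product* $NN_{\rm v}$ to be of order $r_{d^\star}/\rho^2$, where $\rho$ is the share of the output energy in the top degree. Thus, order $\sqrt{r_{d^\star}}/\rho$ samples suffice. We prove that this order is optimal for every fixed degree, and that without independence any rule needs $(1-o(1))r_{d^\star}$ samples in the worst case.

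## 1 Introduction

Sparse regression identifies governing equations by picking a few terms from a library of candidates (Brunton et al., 2016). If the non-polynomial terms of a system are known, they can be appended to the state. A monomial library then leads to a lifted polynomial model that is accessible to sum-of-squares analysis (Papachristodoulou and Prajna, 2005). The degree of the library matters in both directions: too low a degree excludes the true model, and every unnecessary degree multiplies the number of candidates.

The KINDy method of Itani and Faulwasser (2026) chooses the degree beforehand, by minimizing the validation error of polynomial kernel ridge regression (KRR). Their main theorem excludes underestimation under two rank conditions. It permits overestimation, applies only to small noise, and asks for enough training data to determine every coefficient of the true library. Classical tests for the degree of a regression (Anderson, 1962; Baraud et al., 2003) handle fixed noise, but they need more samples than the rejected model has coefficients.

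In linear regression, a signal can be detected long before it can be estimated. For $r$ features with *known* covariance, order $\sqrt r$ samples are necessary and sufficient (Ingster et al., 2010; Dicker, 2014; Verzelen and Gassiat, 2018), and Kong and Valiant (2018) point out that this extends to polynomial features. For *unknown* covariance, the available square-root bounds need an estimate of the whole covariance or precision matrix that is accurate in operator norm. Without assumptions, order $r$ samples are required (Kong and Valiant, 2018; see also Müller et al., 2025). In property testing, Arora et al. (2023) test the degree of a real polynomial using chosen queries, while Bao et al. (2025) test sparsity under a known sampling law.

We improve the theorem of Itani and Faulwasser in two stages. First, we determine the generic sample sizes at which their rule avoids underestimation and at which it is exact (Theorem 1). Second, we give a kernel rule that is exact at every noise level and uses only square-root many samples when the state consists of independent blocks (Theorem 2). It does not need the laws of the blocks. Its key step is to orthogonalize the monomials against the product of the empirical marginals *of the very sample on which they are evaluated*. Given these marginals, the sample is a Latin hypercube design, so all lower-degree terms cancel exactly in the mean and never have to be fitted. Lower bounds show that the resulting sample size has the optimal order and that independence cannot be dropped (Theorem 3).

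Section 2 states the problem. Section 3 treats validated KRR, Section 4 develops the new rule, Section 5 discusses two examples, and Section 6 concludes. All proofs are in Appendix A.

**Notation.** We write $x_{(l)}$ for the $l$-th component of $x$. The symbols $A^+$, $\otimes$, $\oplus$, and $\preceq$ denote the pseudoinverse, the Kronecker or measure product, the block-diagonal sum, and the semidefinite order. Unmarked norms are Euclidean or spectral, and $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$.

## 2 Problem formulation

Consider $\dot x=\mathbf f(x)$ on a non-empty, open, connected set $\mathcal X\subseteq\mathbb R^n$. Degrees are selected componentwise, so we fix one component $f$ of $\mathbf f$. The training and validation data are
$$y_i=f(x_i)+\epsilon_i\quad(i\le N),\qquad y^{\rm v}_j=f(x^{\rm v}_j)+\epsilon^{\rm v}_j\quad(j\le N_{\rm v}).$$
The tuple of all $N+N_{\rm v}$ states is called the *design*.

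Let $g:\mathcal X\to\mathbb R^{n_g}$ be a known real-analytic map, whose components are the *generators*, and let $z=(x,g(x))$ be the *extended state*. We denote by $\mathcal H_d$ the space of functions on $\mathcal X$ given by polynomials of degree at most $d$ in $z$, and set $r_d=\dim\mathcal H_d$. These dimensions increase strictly. Otherwise the chain $(\mathcal H_d)$ would stabilize, although its union contains all powers of $x_{(1)}$.

**Assumption 1.** The *true degree* $d^\star=\min\{d:f\in\mathcal H_d\}$ satisfies $1\le d^\star\le D$ for a known $D$. □

**Problem statement.** Determine $d^\star$ from as few samples as possible, without forming the monomial library.

## 3 Degree selection by validated kernel ridge regression

Let $\kappa_d(z,z')=(1+z^\top z')^d=\varphi_d(z)^\top\varphi_d(z')$. Let $\Phi_d$ and $\Phi_d^{\rm v}$ have rows $\varphi_d(z_i)^\top$ and $\varphi_d(z^{\rm v}_j)^\top$. For a finite grid $\Omega\subset(0,\infty)$, KINDy selects
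$$\hat d\in\arg\min_{1\le d\le D}\ \min_{\lambda\in\Omega}V(d,\lambda),\qquad V(d,\lambda)=\big\|y^{\rm v}-\Phi_d^{\rm v}\Phi_d^\top(\Phi_d\Phi_d^\top+\lambda I)^{-1}y\big\|^2.\tag{1}$$

**Definition 1 (Safe and exact designs).** A design is *safe* for $f$ if there are $\bar\epsilon,\bar\lambda>0$ such that every minimizer in (1) satisfies $\hat d\ge d^\star$ whenever all noise terms lie in $[-\bar\epsilon,\bar\epsilon]$ and $\min\Omega\le\bar\lambda$. It is *exact* for $f$ if the same holds with $\hat d=d^\star$. □

For $d^\star\ge2$, Itani and Faulwasser (2026) prove that a design is safe if
$$\operatorname{rank}\Phi_{d^\star}=r_{d^\star},\qquad \operatorname{rank}\big[\Phi^{\rm v}_{d^\star-1}\ \ (f(x_j^{\rm v}))_j\big]=r_{d^\star-1}+1.\tag{2}$$
The second condition separates $f$ from every polynomial of lower degree. However, for each degree, (1) examines only a one-parameter family of polynomials, and far fewer validation samples rule out such a family.

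**Theorem 1 (Sharp sample sizes for KINDy).** Let Assumption 1 hold. If $N\ge r_{d^\star}$ and $N_{\rm v}\ge2$, then Lebesgue-almost every design has the following properties.

(i) It is safe for $f$.

(ii) If $d^\star<D$, it is exact for $f$ if and only if $N<r_{d^\star+1}$.

Moreover, neither sample size can be lowered.

(iii) Let $2\le d\le D$. Suppose that $r_1\le N<r_d$ and $N_{\rm v}\ge2$, or that $N\ge r_d$ and $N_{\rm v}=1$. Then there is an $f$ of true degree $d$ whose unsafe designs do not form a null set. □

For $d^\star=D$, safe designs are trivially exact. The proof also covers every design satisfying (2).

Part (ii) shows that more training data can destroy exactness. As long as $N<r_{d^\star+1}$, the fits of higher degree are biased, and validation detects this. Once that bias disappears, the noise decides between the degrees, in line with the known tendency of cross-validation to overfit (Shao, 1993). We therefore turn to a rule that accounts for the size of the random fluctuations.

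## 4 Exact degree selection from square-root many samples

**Assumption 2.** The state splits into $B\ge1$ blocks, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_B$, and each generator depends on a single block. The states are i.i.d. with a compactly supported law $\mu=\mu_1\otimes\dots\otimes\mu_B$. The noise terms are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the states. The blocks are known, whereas the laws $\mu_b$ and the noise level $\sigma\ge0$ are unknown. □

The choice $B=1$ admits arbitrary generators and dependent coordinates. The savings in sample size arise when there are many small blocks.

Let $\mathcal H_{b,d}$ be the analogue of $\mathcal H_d$ for block $b$. For a compactly supported law $\nu$ with block marginals $\nu_b$, define
$$K_d(\nu)=\max_b\ \sup\big\{\|p\|^2_{L^\infty(\nu_b)}:p\in\mathcal H_{b,d},\ \|p\|_{\nu_b}=1\big\},\qquad \Gamma_d(\nu)=(16K_d(\nu))^d.$$
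The number $K_d(\nu)$ is finite and at least one. It involves one block at a time, so it does not grow when further blocks of the same kind are added. The difficulty of recognizing $d^\star$ is measured by
$$\rho=\frac1{s^2}\min_{p\in\mathcal H_{d^\star-1}}\|f-p\|_\mu^2,\qquad s^2=\|f\|_\mu^2+\sigma^2.\tag{3}$$
We have $\rho\le1$, and $\rho>0$ whenever $\mu$ has a density.

**Orthogonalized monomials.** Let $\eta_d$ be the vector of all monomials of degree exactly $d$ in $z$. Subtracting from each entry its $L^2(\nu)$-projection onto $\mathcal H_{d-1}$ gives a vector $e_d^\nu$, with Gram matrix $S_d^\nu=\int e_d^\nu(e_d^\nu)^\top d\nu$. Define $e^\nu_{b,j}$ and $S^\nu_{b,j}$ in the same way within block $b$, with $e^\nu_{b,0}=S^\nu_{b,0}=1$.

**Lemma 1 (Factorization).** Let $\nu$ be a compactly supported product law, and group the monomials by their block degrees $(j_1,\dots,j_B)$. Then, on the support of $\nu$,
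$$e_d^\nu=\Big(\bigotimes_b e^\nu_{b,j_b}\Big)_{j_1+\dots+j_B=d},\qquad S_d^\nu=\bigoplus_{j_1+\dots+j_B=d}\ \bigotimes_bS^\nu_{b,j_b}.\qquad\square$$

For a batch of $m\ge2$ samples, let $\nu_b$ be the empirical law of block $b$. We call $\nu=\nu_1\otimes\dots\otimes\nu_B$ the *grid law* of the batch. Given $\nu$, the batch is a Latin hypercube sample (McKay et al., 1979) from $\nu$, and the variance inequality of Owen (1997) takes the following form.

**Lemma 2 (Conditioning on the grid law).** Let Assumption 2 hold. Condition on the grid law $\nu$ of a batch and on any data independent of that batch. Let $F(x,y)$ be determined by the conditioning variables, with $\mathbb E_\nu F^2<\infty$, where $\mathbb E_\nu$ refers to $x\sim\nu$ and $y=f(x)+\epsilon$. Then $m^{-1}\sum_iF(x_i,y_i)$ has conditional mean $\mathbb E_\nu F$ and conditional variance at most $\mathbb E_\nu F^2/(m-1)$. □

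The unknown law $\mu$ is thus replaced by the known law $\nu$ without approximation error. A variant of Bonami's lemma (O'Donnell, 2014, Ch. 9) makes the variance bound computable.

**Lemma 3 (Fourth moments).** For every compactly supported product law $\nu$ and every $p\in\mathcal H_d$, we have $\int p^4d\nu\le\Gamma_d(\nu)\|p\|_\nu^4$. □

**The selection rule.** Fix $\delta\in(0,1)$. For each $d\in\{2,\dots,D\}$, let $L_d=\lceil8\ln(d^2/\delta)\rceil$. Form $L_d$ disjoint pairs, each consisting of a training batch of size $m=\lfloor N/L_d\rfloor$ and a validation batch of size $m'=\lfloor N_{\rm v}/L_d\rfloor$. Skip $d$ if either size is below two.

For a pair with samples $(x_i,y_i)$ and $(x'_j,y'_j)$ and grid laws $\nu$ and $\nu'$, compute
$$\hat a=(S_d^\nu)^+\frac1m\sum_iy_ie_d^\nu(x_i),\qquad q=\hat a^\top e_d^{\nu'},\qquad T=\frac1{m'}\sum_jy_j'q(x_j'),\qquad \hat s^2=\frac1{m'}\sum_j(y_j')^2.\tag{4}$$
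Here $\hat a$ is a rough estimate of the coefficients of degree $d$, and $T$ checks whether it correlates with the validation data. The pair *votes* for $d$ if
$$T>9\,\hat s\,\|q\|_{\nu'}\sqrt{\Gamma_d(\nu')/(m'-1)}.\tag{5}$$
The selected degree $\check d$ is the largest $d$ for which more than half of the pairs vote. If there is none, $\check d=1$. The rule uses none of $\mu$, $\sigma$, and $\rho$, and it has no regularization parameter.

**Theorem 2 (Exact recovery at any noise level).** Let Assumptions 1 and 2 hold.

(i) For all sample sizes, $\mathbb P(\check d>d^\star)\le\delta$.

(ii) Let $d^\star\ge2$, $\rho>0$, $K=K_{d^\star}(\mu)$, and $\Lambda=10^6(20K)^{d^\star}\ln(d^\star/\delta)$. If
$$\min\{N,N_{\rm v}\}\ge\Lambda\Big(\frac1\rho+\ln B\Big)\qquad\text{and}\qquad NN_{\rm v}\ge\Lambda^2\,\frac{r_{d^\star}}{\rho^2},\tag{6}$$
then $\mathbb P(\check d=d^\star)\ge1-\delta$. □

For $d^\star=1$, part (i) already gives exact recovery. For $d^\star\ge2$, we have $r_{d^\star}\ge\binom{B+2}2\ge(1+\ln B)^2$, so (6) holds as soon as
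$$N=N_{\rm v}\ge\Lambda\sqrt{r_{d^\star}}/\rho.\tag{7}$$
This bound does not depend on $D$. For fixed $d^\star$, $K$, $\rho$, and $\delta$, it is a vanishing fraction of the training size in (2) as the number of blocks grows.

**Remark 1 (Known output range).** Suppose that a bound $f^2+\sigma^2\le\bar s^2$ on the support of $\mu$ is known. Replace the right-hand side of (5) by $2\bar s\|q\|_{\nu'}/\sqrt{m'-1}$, and set $\bar\rho=\rho s^2/\bar s^2$ and $\Lambda_0=10^6\ln(d^\star/\delta)$. Then Theorem 2 holds with (6) replaced by
$$\min\{N,N_{\rm v}\}\ge\Lambda_0\big(\bar\rho^{-1}+(d^\star)^2K\ln(80BK)\big),\qquad NN_{\rm v}\ge\Lambda_0^2\,r_{d^\star}/\bar\rho^2,$$
so the factor $(20K)^{d^\star}$ disappears. □

**Optimality.** Let $\mathcal X=\mathbb R^n$, with one block per coordinate and generators $\cos x_{(l)}$ and $\sin x_{(l)}$ for $l=1,\dots,n$. Let $\mu_0$ be uniform on $[-\pi,\pi]^n$. Fix $2\le d\le n$ and $0<\rho_0\le1/17$. Consider an arbitrary, possibly randomized rule that receives $N+N_{\rm v}$ i.i.d. samples with state law $\mu$ and Gaussian noise. We call it *reliable for $\mu$* if it returns $d^\star$ with probability at least $3/4$ for all $(f,\sigma)$ with $1\le d^\star\le d$ and $\rho\ge\rho_0$.

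**Theorem 3 (Lower bounds).**

(i) A rule that is reliable for $\mu_0$ needs $N+N_{\rm v}\ge(2e)^{-d/2}\sqrt{r_d}/(20\rho_0)$.

(ii) Let $r_d^-$ be the value of $r_d$ for $n-1$ coordinates, and suppose that $r_{d-1}\le r_d^-$. A rule that is reliable for every compactly supported $\mu$ with a density and $K_d(\mu)\le2K_d(\mu_0)$, product or not, needs $N+N_{\rm v}>r_d^-$. □

By (i), the dependence of (7) on both $r_{d^\star}$ and $\rho$ is optimal for every fixed degree, even among rules that know $\mu$. For fixed $d$ and $n\to\infty$, the bounds $3^d\binom nd\le r_d\le\binom{3n+d}d$ give $r_d^-\sim r_d\sim(3n)^d/d!$. Hence (ii) applies for large $n$, and without independence $(1-o(1))r_d$ samples are needed.

**Computational cost.** By Lemma 1, $q(x')=m^{-1}\sum_iy_ik_d(x_i,x')$, where the kernel $k_d(x,x')$ is the coefficient of $t^d$ in
$$\prod_{b=1}^B\ \sum_{j=0}^dt^j\,e^\nu_{b,j}(x)^\top(S^\nu_{b,j})^+e^{\nu'}_{b,j}(x').$$
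It is evaluated by truncated polynomial multiplication, as for ANOVA kernels (Shawe-Taylor and Cristianini, 2004). Likewise, $\|q\|_{\nu'}^2=m^{-2}\sum_{i,l}y_iy_l\tilde k_d(x_i,x_l)$, where $\tilde k_d$ has the block terms
$$e^\nu_{b,j}(x_i)^\top(S^\nu_{b,j})^+S^{\nu'}_{b,j}(S^\nu_{b,j})^+e^\nu_{b,j}(x_l).$$
Finally, $K_d(\nu')$ is $m'$ times the largest leverage in the $B$ blockwise least-squares problems.

If each block has at most $w$ monomials of degree at most $D$, and $M=N+N_{\rm v}$, the total cost is $\mathcal O\big(DB[M^2(w+D^2)+Mw^3]\big)$. Only the libraries of single blocks are formed. The degree $\check d$ can then be passed to the sparse regression stage of KINDy in place of $\hat d$.

## 5 Examples: Cart-pole system and oscillator networks

**Cart-pole.** The example of Itani and Faulwasser (2026) has four states and the generators $\sin\theta$, $\cos\theta$, and $w(\theta)=1/(1+\bar\mu\sin^2\theta)$. All algebraic relations are generated by $\cos^2\theta+\sin^2\theta=1$ and $w(1+\bar\mu\sin^2\theta)=1$. Their leading monomials $\cos^2\theta$ and $w\sin^2\theta$ are coprime, so $r_d$ is the coefficient of $t^d$ in $(1-t^2)(1-t^3)/(1-t)^8$. This gives
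$$(r_3,r_4,r_5,r_6)=(111,286,637,1274).$$
For their choice $N=1000$ and any $D\ge6$, Theorem 1 yields the following.

| Component | $d^\star$ | $N_{\rm v}$ required by (2) | $N_{\rm v}$ required by Theorem 1 | Almost every design is |
|---|---|---|---|---|
| cart acceleration | 4 | 112 | 2 | safe, not exact |
| pole acceleration | 5 | 287 | 2 | exact |

The second row is consistent with the exact recovery they report at low noise. The first row concerns worst-case noise, so it does not conflict with their observing no overestimation for the cart.

**Oscillator networks.** For $n$ phase oscillators, couplings $\sin(x_{(i)}-x_{(j)})$ have degree two in the trigonometric generators, and couplings among $d$ phases, such as $\sin(x_{(1)}+x_{(2)}-x_{(3)}-x_{(4)})$ for $d=4$, have degree $d$. Suppose that the phases are sampled independently, with $K$ bounded uniformly in $n$. Condition (2) then requires order $n^d$ samples and small noise. Theorem 2 requires order $n^{d/2}/\rho$ samples at any noise level.

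## 6 Conclusion

We determined the generic sample sizes at which the degree selection of KINDy is safe or exact under small noise. We also gave a kernel rule that recovers the degree at any noise level from order $\sqrt{r_{d^\star}}/\rho$ samples under an unknown product law, and we proved that this order is optimal.

The constants in Theorem 2 are conservative. Its gain concerns systems with many blocks, and we claim no numerical advantage for a system as small as the cart-pole. The lower bounds use dense polynomials, so they do not exclude savings from sparsity. Such savings, sharper constants, and data from a single trajectory are not treated here.

## Appendix A Proofs

### A.1 Proof of Theorem 1

We first reduce the claims to the positivity of noise-free margins, refining the comparison argument of Itani and Faulwasser (2026). We then show that these margins are generically positive and finally construct the counterexamples.

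We use the following fact throughout.

**(G)** If $\mathcal V$ is an $r$-dimensional space of real-analytic functions on $\mathcal X$, then for almost every $M$-tuple of points, the evaluation map $\mathcal V\to\mathbb R^M$ has rank $\min\{M,r\}$.

Indeed, a nonzero real-analytic function has a null zero set (Mityagin, 2020). As long as the subspace vanishing at the previous points is nonzero, almost every further point therefore lowers its dimension by one.

**Step 1 (Margins).** Write $\Phi_d=\sum_is_iu_iv_i^\top$ with positive singular values $s_i$. The KRR fit to $y$ is
$$\sum_i\frac{s_i}{s_i^2+\lambda}\,(u_i^\top y)\,v_i^\top\varphi_d(z).\tag{8}$$
Let $R_{d,\lambda}$ be $f$ minus this fit for noise-free $y$. At each state, $R_{d,\lambda}$ is rational in $\lambda$ and extends continuously to $[0,\infty]$, with $R_{d,\infty}=f$. Put
$$\|R\|_{\rm v}^2=\sum_jR(x_j^{\rm v})^2,\qquad \Delta_d=\min_{\lambda\in[0,\infty]}\|R_{d,\lambda}\|_{\rm v}.$$
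Since $s_i/(s_i^2+\lambda)\le1/s_i$, noise bounded by $\bar\epsilon$ gives, uniformly in $\lambda$,
$$\big|\sqrt{V(d,\lambda)}-\|R_{d,\lambda}\|_{\rm v}\big|\le\big(\sqrt{N_{\rm v}}+\sqrt N\,\|\Phi_d^{\rm v}\|\,\|\Phi_d^+\|\big)\bar\epsilon.\tag{9}$$

Suppose that $\operatorname{rank}\Phi_{d^\star}=r_{d^\star}$, which holds almost everywhere by (G). The function $R_{d^\star,0}\in\mathcal H_{d^\star}$ vanishes at all training states and is therefore zero. By (9), $\min_\Omega V(d^\star,\cdot)$ becomes arbitrarily small as $\bar\epsilon,\bar\lambda\to0$. Also by (9), $\min_\Omega V(d,\cdot)\ge\Delta_d^2/4$ for small $\bar\epsilon$. Hence, for small $\bar\epsilon$ and $\bar\lambda$, no degree with $\Delta_d>0$ is selected.

The second condition in (2) implies $\Delta_d>0$ for all $d<d^\star$, so this step contains the earlier theorem.

**Step 2 (Two validation states).** Fix the training states, and suppose that $R_{d,\lambda}\not\equiv0$ for every $\lambda\in[0,\infty]$. For almost every $x_1^{\rm v}$ we have $f(x_1^{\rm v})\ne0$. The rational function $\lambda\mapsto R_{d,\lambda}(x_1^{\rm v})$ is then nonzero at infinity and has finitely many zeros. For each such zero $\lambda$, we have $R_{d,\lambda}(x_2^{\rm v})\ne0$ for almost every $x_2^{\rm v}$.

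The margin $\Delta_d$ is a measurable function of the design, being an infimum over $\lambda>0$ of continuous functions. By Fubini's theorem, $\Delta_d>0$ for almost all validation states.

For $d<d^\star$, the supposition holds because $f\notin\mathcal H_d$. This proves (i).

**Step 3 (Exactness for $N<r_{d^\star+1}$).** Let $d>d^\star$, so that $N\le r_d-1$. Every fit lies in the span of the functions $\kappa_d(z_i,\cdot)$. By Steps 1 and 2, it suffices to show that $f$ is outside this span for almost all training states.

Let $\mathcal U$ be the span of the vectors $\varphi_d(x,g(x))$, $x\in\mathcal X$. The map $c\mapsto c^\top\varphi_d$ is an isomorphism from $\mathcal U$ onto $\mathcal H_d$. Let $c^\star\ne0$ correspond to $f$. The space
$$\mathcal V=\{c^\top\varphi_d:c\in\mathcal U,\ c\perp c^\star\}$$
has dimension $r_d-1\ge N$. By (G), its evaluation map is onto $\mathbb R^N$ for almost all training states.

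If $f=\sum_i\alpha_i\kappa_d(z_i,\cdot)$, then $c^\star=\sum_i\alpha_i\varphi_d(z_i)$. Thus $\sum_i\alpha_ip(x_i)=0$ for all $p\in\mathcal V$. This forces $\alpha=0$, a contradiction.

**Step 4 (No exactness for $N\ge r_{d^\star+1}$).** Take $h$ of true degree $d^\star+1$. By (i), almost every design is safe for all the functions $f+h/j$, $j\in\mathbb N$. Fix such a design and any $\bar\epsilon,\bar\lambda>0$. For large $j$, the values of $h/j$ are admissible noise for $f$, and the resulting data are the noise-free data of $f+h/j$. For $\Omega=\{\lambda\}$ with $\lambda\le\bar\lambda$ small enough, (1) therefore returns $\hat d\ge d^\star+1$. This completes (ii).

**Step 5 (Necessity).** Let $r_1\le N<r_d$ and $N_{\rm v}\ge2$. Choose $1\le d_0<d$ with $r_{d_0}\le N<r_{d_0+1}$, and take $f_0$ and $h$ of true degrees $d_0$ and $d$. By (ii), almost every design is exact for $f_0$. Treating $h/j$ as noise shows that every such design is unsafe for $f_0+h/j$ when $j$ is large. A countable union of null sets is null, so some $f_0+h/j$ has the required property.

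Now let $N\ge r_d$ and $N_{\rm v}=1$. Take $f$ of true degree $d$ and a design with $\operatorname{rank}\Phi_1=r_1$ and $R_{1,0}(x_1^{\rm v})\ne0$. Adding a constant to $f$ leaves $R_{1,0}$ unchanged, so we may assume that $R_{1,\infty}(x_1^{\rm v})=f(x_1^{\rm v})$ has the opposite sign.

Then $R_{1,\lambda}(x_1^{\rm v})$ has opposite signs at two finite positive values of $\lambda$, and this persists on a neighborhood of the design. Each design in that neighborhood has some $\lambda_0>0$ with $V(1,\lambda_0)=0$ for noise-free data. Degree one is then a minimizer for every grid containing $\lambda_0$, so the design is unsafe. ∎

### A.2 Proof of Theorem 2 and Remark 1

We show that a single pair votes for a degree $d>d^\star$ with probability at most $1/4$, and for $d^\star$ with probability at least $3/4$. The majority vote then gives the result.

Write $s_\nu^2=\|f\|_\nu^2+\sigma^2$. For $d\ge d^\star$ and $p\in\mathcal H_d$, Lemma 3 and the Cauchy–Schwarz inequality give
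$$\mathbb E_\nu[y^2p^2]\le\Gamma_d(\nu)s_\nu^2\|p\|_\nu^2,\qquad \mathbb E_\nu[y^4]=\int f^4d\nu+6\sigma^2\|f\|_\nu^2+3\sigma^4\le\Gamma_d(\nu)s_\nu^4.\tag{10}$$

**Step 1 (Degrees above $d^\star$).** Let $d>d^\star$. Condition on the training batch and on $\nu'$, and put $\gamma=\Gamma_d(\nu')/(m'-1)$. If $\|q\|_{\nu'}=0$ or $s_{\nu'}=0$, then $T=0$ and there is no vote, so assume that both are positive.

Since $f\in\mathcal H_{d-1}$, we have $\langle f,q\rangle_{\nu'}=0$. Lemma 2 and (10) yield
$$\mathbb ET=0,\qquad \operatorname{Var}T\le\gamma s_{\nu'}^2\|q\|_{\nu'}^2,\qquad \mathbb E\hat s^2=s_{\nu'}^2,\qquad \operatorname{Var}\hat s^2\le\gamma s_{\nu'}^4.$$

Suppose first that $\gamma\le1/20$. A vote requires $\hat s^2<s_{\nu'}^2/2$ or $T>9s_{\nu'}\|q\|_{\nu'}\sqrt{\gamma/2}$. By Chebyshev's inequality, its probability is at most $4\gamma+2/81<1/4$.

Suppose next that $\gamma>1/20$, and let $Q=(m')^{-1}\sum_jq(x_j')^2$. Since $T\le\hat s\sqrt Q$, a vote requires $Q>81\gamma\|q\|_{\nu'}^2$. As $\mathbb EQ=\|q\|_{\nu'}^2$, Markov's inequality bounds its probability by $20/81<1/4$.

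**Step 2 (Comparing the grid laws with $\mu$).** In this step and the next, let $d=d^\star$ and assume (6). Put
$$\Gamma=(20K)^d,\qquad C_0=2\cdot10^4,\qquad \tau=\frac{\Gamma s^2}{m-1},\qquad \tau'=\frac{\Gamma s^2}{m'-1}.$$
We have $L_d\le18\ln(d/\delta)$, $m-1\ge N/(2L_d)$, and $m'-1\ge N_{\rm v}/(2L_d)$. Hence (6) implies
$$\min\{m,m'\}\ge C_0\Gamma(1+\ln B),\qquad \tau,\tau'\le\frac{\rho s^2}{C_0},\qquad r_d\tau\tau'\le\Big(\frac{\rho s^2}{C_0}\Big)^2.\tag{11}$$

Let $\mathcal E$ be the event that, for all $b$ and all $p\in\mathcal H_{b,d}$, both $\|p\|^2_{\nu_b}$ and $\|p\|^2_{\nu_b'}$ lie between $(1-\frac1{4d})\|p\|^2_{\mu_b}$ and $(1+\frac1{4d})\|p\|^2_{\mu_b}$.

As in Cohen et al. (2013), we use the matrix Chernoff bound (Tropp, 2012, Thm. 1.1). If $\phi_1,\dots,\phi_m\in\mathbb R^\ell$ are i.i.d. with $\mathbb E\phi_i\phi_i^\top=I$ and $\|\phi_i\|^2\le K$, then for $t\in(0,1)$,
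$$\mathbb P\Big(\Big\|\frac1m\sum_i\phi_i\phi_i^\top-I\Big\|>t\Big)\le2\ell\,e^{-mt^2/(3K)}.$$
Apply it with $t=1/(4d)$ to an $L^2(\mu_b)$-orthonormal basis of $\mathcal H_{b,d}$, for which $\ell=\mathbb E\|\phi_i\|^2\le K$. Elements of $\mathcal H_{b,d}$ with zero $\mu_b$-norm vanish on the samples almost surely. Using (11) and $\Gamma\ge100d^2K^2$, we obtain
$$\mathbb P(\mathcal E^c)\le4BK\exp\Big(-\frac{\min\{m,m'\}}{48d^2K}\Big)\le\frac1{20}.\tag{12}$$

On $\mathcal E$ we have $K_d(\nu),K_d(\nu')\le8K/7$ almost surely, so $\Gamma_d(\nu),\Gamma_d(\nu')\le\Gamma$.

For $1\le j\le d$, the quadratic form of $S^\nu_{b,j}$ is a squared $L^2(\nu_b)$-distance from $\mathcal H_{b,j-1}$. On $\mathcal E$, it therefore lies within factors $1\pm\frac1{4d}$ of that of $S^\mu_{b,j}$. Each Kronecker product in Lemma 1 has at most $d$ factors with $j_b\ge1$, and Kronecker products of positive semidefinite matrices preserve the order. Writing $S=S_d^\nu$ and $S'=S_d^{\nu'}$, we conclude that both matrices lie between $\frac34S_d^\mu$ and $\frac43S_d^\mu$. In particular,
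$$\tfrac34S_d^\mu\preceq S'\preceq2S\quad\text{on }\mathcal E.\tag{13}$$

**Step 3 (The true degree).** Write $f=a^\top\eta_d+f_-$ with $f_-\in\mathcal H_{d-1}$, so that $a^\top S_d^\mu a=\rho s^2$. Set $c=(S')^{1/2}a$ and $\hat c=(S')^{1/2}\hat a$. Then
$$\|q\|_{\nu'}=\|\hat c\|,\qquad \langle f,q\rangle_{\nu'}=c^\top\hat c,\qquad\text{and}\qquad \|c\|^2\ge\tfrac34\rho s^2\ \text{ on }\mathcal E.$$

Condition on grid laws $(\nu,\nu')$ in $\mathcal E$. For a unit vector $u$, we have
$$u^\top\hat c=\frac1m\sum_iy_ip_u(x_i),\qquad p_u=u^\top(S')^{1/2}S^+e_d^\nu.$$
By (13), $\ker S\subseteq\ker S'$ and $\|(S')^{1/2}S^+(S')^{1/2}\|\le2$. Therefore
$$\langle f,p_u\rangle_\nu=u^\top(S')^{1/2}S^+Sa=u^\top c,\qquad \|p_u\|_\nu^2\le2.$$
By Lemma 2 and (10), $u^\top(\hat c-c)$ has mean zero and variance at most $2\tau s_\nu^2/s^2$. The vector $\hat c-c$ lies in the range of $S'$, whose dimension is at most $r_d$. Its conditional mean squared norm is thus at most $2r_d\tau s_\nu^2/s^2$.

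Similarly, on $\mathcal E$ and given the training batch and $\nu'$, the statistic $T$ has mean $c^\top\hat c$ and variance at most $\tau'\|\hat c\|^2s_{\nu'}^2/s^2$.

The empirical marginals are independent and unbiased, so $\mathbb Es_\nu^2=\mathbb Es_{\nu'}^2=s^2$. Also $\mathbb E\hat s^2=s^2$. By Markov's inequality, for each of the following bounds, the probability that $\mathcal E$ holds and the bound fails is at most $1/20$:
$$|c^\top(\hat c-c)|\le\sqrt{40\tau}\,\|c\|,\qquad \|\hat c-c\|\le\sqrt{40r_d\tau},$$
$$|T-c^\top\hat c|\le\sqrt{20\tau'}\,\|\hat c\|,\qquad \hat s^2\le20s^2.$$
Hence $\mathcal E$ and all four bounds hold together with probability at least $3/4$.

In that case, the threshold in (5) is at most $9\sqrt{20\tau'}\|\hat c\|$. With $\omega=4/(3C_0)=1/15000$, (11) gives $\tau,\tau'\le\omega\|c\|^2$ and $r_d\tau\tau'\le\omega^2\|c\|^4$. Thus $T$ exceeds the threshold by at least
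$$c^\top\hat c-10\sqrt{20\tau'}\big(\|c\|+\sqrt{40r_d\tau}\big)\ \ge\ \big(1-\sqrt{40\omega}-10\sqrt{20\omega}-10\sqrt{800}\,\omega\big)\|c\|^2\ >\ \tfrac12\|c\|^2>0,$$
and the pair votes for $d^\star$.

**Step 4 (Majority).** For each $d$, the pairs are independent. By Hoeffding's inequality, at least half of them err with probability at most $e^{-L_d/8}\le\delta/d^2$. This applies to every $d>d^\star$ and, under (6), to $d=d^\star$. Degrees below $d^\star$ do not affect either claim. Since $\sum_{d\ge2}d^{-2}<1$, both (i) and (ii) follow.

**Step 5 (Remark 1).** Every grid law is almost surely supported in the support of $\mu$. The first bound in (10) can therefore be replaced by $\mathbb E_\nu[y^2p^2]\le\bar s^2\|p\|_\nu^2$. For $d>d^\star$, Chebyshev's inequality then bounds the probability of a vote by $1/4$ directly.

For $d=d^\star$, set $\tau=\bar s^2/(m-1)$ and $\tau'=\bar s^2/(m'-1)$. The conditions of the remark give (12) and the bounds on $\tau$, $\tau'$, and $r_d\tau\tau'$ in (11). Step 3 applies without the factors $s_\nu^2/s^2$ and $s_{\nu'}^2/s^2$, and with the smaller threshold $2\sqrt{\tau'}\|\hat c\|$. Step 4 is unchanged. ∎

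### A.3 Proof of Theorem 3

Let $M=N+N_{\rm v}$. In both parts, a random term of degree $d$ is made to look like additional noise. This variance-matching device is standard in linear regression (Ingster et al., 2010; Kong and Valiant, 2018).

**Step 1 (Two hypotheses for (i)).** Let $\psi_1,\dots,\psi_h$ be all products of $d$ factors $\sqrt2\cos x_{(l)}$ or $\sqrt2\sin x_{(l)}$ with distinct indices $l$, so that $h=2^d\binom nd\ge4$. They are orthonormal in $L^2(\mu_0)$ and satisfy $\sum_\alpha\psi_\alpha^2\equiv h$. They are also orthogonal to $\mathcal H_{d-1}$, because a monomial of degree below $d$ misses one of their $d$ coordinates.

Let $f_0=\prod_{l<d}\sqrt2\cos x_{(l)}$, $a^2=17\rho_0\le1$, and $\xi\sim\mathcal N(0,I_h)$. Consider the following two laws of the data, where the second is averaged over $\xi$:
$$P_0:\ f=f_0,\ \ \sigma^2=1+a^2;\qquad P_1:\ f=f_0+ah^{-1/2}\xi^\top\psi,\ \ \sigma^2=1.$$
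Under $P_0$, we have $d^\star=d-1$ and $\rho\ge1/3$. Under $P_1$, we have $d^\star=d$ and $\rho\ge a^2/17=\rho_0$ whenever $\|\xi\|^2\ge h/8$. By the Chernoff bound, this event fails with probability at most $(e^{7/8}/8)^{h/2}<0.09$. Reliability thus forces the total variation distance to satisfy
$$\operatorname{TV}(P_0,P_1)\ge0.91\cdot\tfrac34-\tfrac14>0.43.$$

**Step 2 (Their distance).** Given the states, the vector $(y_i-f_0(x_i))_i$ is centered Gaussian. Its covariance is $(1+a^2)I$ under $P_0$ and $(1+a^2)I+a^2E$ under $P_1$, where $E_{ii}=0$ and $E_{ij}=\psi(x_i)^\top\psi(x_j)/h$ for $i\ne j$.

Since $I+E\succeq0$, the eigenvalues $t_i$ of $a^2E/(1+a^2)$ are at least $-1/2$, so $t_i-\ln(1+t_i)\le t_i^2$. Moreover, $\mathbb EE_{ij}^2=1/h$ for $i\neq j$. Hence
$$\operatorname{KL}(P_1\|P_0)=\frac12\,\mathbb E\sum_i\big(t_i-\ln(1+t_i)\big)\le\frac{a^4M^2}{2h}.$$
Pinsker's inequality gives $0.43\le a^2M/(2\sqrt h)$, and so $M\ge\sqrt h/(20\rho_0)$. Finally, $h\ge(2n/d)^d$ and $r_d\le\binom{3n+d}d\le(4en/d)^d$. This proves (i).

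**Step 3 (Two hypotheses for (ii)).** Suppose that $M\le r_d^-$. Write $x=(v,x_{(n)})$, and let $\phi(v)\in\mathbb R^{r_d^-}$ list a basis of the space $\mathcal H_d$ for the coordinates $v$. For $\beta,t>0$ and $\xi\sim\mathcal N(0,I)$, put
$$p(v)=v_{(1)}+\beta\,\xi^\top\phi(v).$$
Let $v$ be uniform on $[-\pi,\pi]^{n-1}$, and let $x_{(n)}=p(v)+tu$, where $u$ is an independent standard normal variable conditioned on $|u|\le t^{-1/2}$. For each $\xi$, the resulting law $\mu_\xi$ of $x$ has compact support and a density.

With $f_0=\sqrt2\cos x_{(1)}$, consider the following laws of the data, both with state law $\mu_\xi$ and averaged over $\xi$:
$$P_0:\ f=f_0,\ \ \sigma^2=2;\qquad P_1:\ f=f_0+\frac{x_{(n)}-p(v)}t,\ \ \sigma^2=1.$$
The second function belongs to $\mathcal H_d$ and equals $f_0+u$ on the samples.

Removing the truncation of $u$ changes each law by $o(1)$ in total variation as $t\to0$. After this change, and given $v_1,\dots,v_M$, the vectors $(x_{i,(n)}-x_{i,(1)})_i$ and $(y_i-f_0(x_i))_i$ are jointly centered Gaussian under $P_k$, $k\in\{0,1\}$, with covariance
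$$\begin{bmatrix}\beta^2G+t^2I&ktI\\ktI&2I\end{bmatrix},\qquad G_{ij}=\phi(v_i)^\top\phi(v_j).$$
By (G) and $M\le r_d^-$, the matrix $G$ is almost surely nonsingular. Both covariances therefore have the same nonsingular limit. By dominated convergence, $\operatorname{TV}(P_0,P_1)\to0$ as $t\to0$ for every fixed $\beta$.

**Step 4 (Admissibility).** Under $P_0$, we have $d^\star=1$ and $\rho=1/3$.

For $P_1$, take $r_{d-1}\le r_d^-$ independent uniform points $v_i$. By (G), the vectors $\phi(v_i)$ are almost surely linearly independent, so the points $(v_i,p(v_i))$ have a joint density when $\xi$ is random. Applying (G) again shows that, for almost every $\xi$, no nonzero element of $\mathcal H_{d-1}$ vanishes on the graph of $p$ over $[-\pi,\pi]^{n-1}$.

Fix such a $\xi$ and a basis $\chi$ of $\mathcal H_{d-1}$. As $t\to0$, the matrix $\mathbb E[\chi\chi^\top]$ has a nonsingular limit, while $\mathbb E[u\chi]\to0$ and $\mathbb Eu^2\to1$. Since $f_0\in\mathcal H_{d-1}$, the squared distance of $f$ from $\mathcal H_{d-1}$ tends to one. Thus $d^\star=d$ for small $t$, and $\rho\to1/3$.

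The first $n-1$ marginals of $\mu_\xi$ are uniform, and $|x_{(n)}-x_{(1)}|=\mathcal O(\beta\|\xi\|+\sqrt t)$. As this bound tends to zero, the $L^2$ and $L^\infty$ norms of the last marginal converge to those of the uniform law, uniformly on bounded subsets of the finite-dimensional space $\mathcal H_{n,d}$. We can therefore fix $\beta$ such that, for all small $t$, the bound $K_d(\mu_\xi)\le2K_d(\mu_0)$ holds with probability at least $0.9$.

A reliable rule then returns $d$ with probability at most $0.35$ under $P_0$ and at least $0.675-o(1)$ under $P_1$. This contradicts Step 3. ∎

### A.4 Proof of Lemma 1

Fix $(j_1,\dots,j_B)$ with sum $d$. Expanding the product shows that each entry of $\bigotimes_be^\nu_{b,j_b}$ differs from the corresponding monomial by an element of $\mathcal H_{d-1}$.

Since $\nu$ is a product law, this entry is orthogonal to every monomial whose degree in some block $b$ is below $j_b$. These include all monomials of total degree below $d$, which identifies the entry as the required residual. They also include all monomials of total degree $d$ with different block degrees, so $S_d^\nu$ is block diagonal. Its diagonal blocks factor by Fubini's theorem. ∎

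### A.5 Proof of Lemma 2

List the $m$ atoms of each $\nu_b$ with multiplicity. By exchangeability and independence of the blocks, the conditional law of the batch is obtained by ordering these lists with independent uniform permutations. The noise remains independent. Each state thus corresponds to a uniform index in $\{1,\dots,m\}^B$ and has law $\nu$. This gives the mean.

Let $W$ be the variance of $F$ under $\mathbb E_\nu$, and view $G=\mathbb E[F\mid x]-\mathbb E_\nu F$ as a function of the index. It is centered and has mean square at most $W$. The covariance of two distinct summands is $\langle G,P^{\otimes B}G\rangle$, taken with respect to the uniform law, where
$$P=\frac{\mathbf 1\mathbf 1^\top-I}{m-1}.$$
On centered functions, $P^{\otimes B}$ has the eigenvalues $(-1/(m-1))^k$ with $1\le k\le B$, all of which are at most $(m-1)^{-2}$. The variance of the average is therefore at most
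$$\frac Wm+\frac{m-1}m\cdot\frac W{(m-1)^2}=\frac W{m-1}.\qquad∎$$

### A.6 Proof of Lemma 3

Put $K=K_d(\nu)$ and $C=16K$. Let $\mathcal W_{b,k}$ be the span of the products $p_1\cdots p_b$ with $p_i\in\mathcal H_{i,d}$ and at most $k$ nonconstant factors. Since $\mathcal H_d\subseteq\mathcal W_{B,d}$, it suffices to prove $\mathbb Ep^4\le C^k(\mathbb Ep^2)^2$ on $\mathcal W_{b,k}$, with expectations under $\nu$. We use induction on $b$. The cases $b=0$ and $k=0$ are trivial.

Let $1,\phi_1,\phi_2,\dots$ be an orthonormal basis of $\mathcal H_{b,d}$ in $L^2(\nu_b)$. Write $p=p_0+\zeta$ with $\zeta=\sum_{l\ge1}\phi_lp_l$, where $p_0\in\mathcal W_{b-1,k}$ and $p_l\in\mathcal W_{b-1,k-1}$. Put $U=\sum_{l\ge1}p_l^2$.

Integration over block $b$ gives $\mathbb E_b\zeta=0$, $\mathbb E_b\zeta^2=U$, and $\mathbb E_b\zeta^4\le KU^2$. Using $4p_0\zeta^3\le2p_0^2\zeta^2+2\zeta^4$, we obtain
$$\mathbb E_bp^4\le p_0^4+8p_0^2U+3KU^2.$$

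Let $\alpha=\mathbb Ep_0^2$ and $\beta=\mathbb EU$, so that $\mathbb Ep^2=\alpha+\beta$. The induction hypothesis and Minkowski's inequality give $\mathbb Ep_0^4\le C^k\alpha^2$ and $\mathbb EU^2\le C^{k-1}\beta^2$. By the Cauchy–Schwarz inequality and $C\ge\max\{16,3K\}$,
$$\mathbb Ep^4\le C^k\Big(\alpha^2+\frac8{\sqrt C}\,\alpha\beta+\frac{3K}C\beta^2\Big)\le C^k(\alpha+\beta)^2.\qquad∎$$
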